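\documentclass[12pt]{iopart}
\eqnobysec
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\diff}{{\mathrm{d}}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vJ}{\mathbf{J}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}

\begin{document}

\title[Integrability of the optimal control of two coupled spins]{A short proof of integrability for the optimal control of two coupled spinning particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two classical spins with equal magnetic moments are steered, at quadratic cost, by an unconstrained magnetic field and an unconstrained scalar coupling. Delgado-T\'ellez, Ibort, Rodr\'iguez de la Pe\~na and Salmoni found that the Hamiltonian system on $T^*(S^2\times S^2)$ governing the normal extremals of this problem is completely integrable.

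A short proof of their theorem is given. It rests on one identity: the optimal coupling is minus the scalar product of the total spin with the generator of rotations of the phase space. Four constants of the motion in involution then follow from rotational symmetry, with no bracket or time derivative to expand, and their independence on an open dense set reduces to that of three vectors in $\mathbb{R}^3$. The same identity gives every normal extremal in closed form.
\end{abstract}

\maketitle

\section{Introduction}

This paper is devoted to a simple proof of the main theorem of \cite{De15}, the complete integrability of an optimal control problem for two spinning particles with equal magnetic moments and scalar coupling.

Geometric methods are well established in the control of coupled quantum spins; see for instance Khaneja \textit{et al} \cite{Kh02}. Delgado-T\'ellez \textit{et al} \cite{De15} took up a classical counterpart, starting from the Lagrangian description of spin of Balachandran \textit{et al} \cite{Ba83}. They reduced the implicit Euler-Lagrange equations to a control system on $S^2\times S^2$ and applied Pontryagin's Maximum Principle (PMP) \cite{Po62} to it. Their Theorem 1 states that the resulting Hamiltonian system is completely integrable.

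The proof in \cite{De15}, which is the only earlier one known to us, is computational. The time derivative of the optimal field $\vB$ is expanded into eight triple vector products, which cancel. The conservation of the optimal coupling $\kappa$ is left to a further computation, and the Hamiltonian vector field of $\kappa$ is written out to check that $\{\vB,\kappa\}=0$. The argument then counts two integrals, the Hamiltonian and $\kappa$, and passes to an integration in sum and difference variables, where the angle between the spins is found to be constant too. Thus all the conserved quantities used below already occur in \cite{De15}. However, the phase space has dimension eight, so Liouville's definition asks for four independent integrals in involution, and this is not verified there.

Our observation is that $\kappa=-\vJ\cdot\vS$, where $\vS$ is the total spin and $\vJ$ generates the rotations of the phase space. This makes all of those computations unnecessary, and it also gives the independence of the integrals.

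The mechanism that takes over from there is classical. The pair $(\vJ,\vS)$ is a momentum map for the Euclidean group, and our integrals are the Casimir functions of the chain $\mathfrak{so}(2)\subset\mathfrak{so}(3)\subset\mathfrak{e}(3)$, as in the method of Thimm \cite{Th81} and Guillemin and Sternberg \cite{Gu83}. Grabowski \textit{et al} \cite{Gr99} construct integrable systems by pulling back Casimir functions along Poisson maps, the uncontrolled spin-spin interaction on $S^2\times S^2$ being one of their examples. Odzijewicz and Wawreniuk \cite{Od21} lift integrable tops from $\mathfrak{e}(3)^*$ to another eight-dimensional phase space, built from twistors. No result of these papers, or of \cite{De15}, is used in the proofs.

The Hamiltonian is recalled in Sect.~\ref{sec:problem}. The theorem is proved in Sect.~\ref{sec:proof}, and the extremals are computed in Sect.~\ref{sec:solutions}.

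\section{Optimal control of two coupled spinning particles}\label{sec:problem}

\subsection{PMP and the Hamiltonian of the normal extremals}

We identify $\mathfrak{su}(2)$ with Euclidean $\mathbb{R}^3$, so that the commutator becomes the vector product $\wedge$. The states are pairs of vectors $\vS_1,\vS_2$ of fixed lengths $\lambda_1,\lambda_2>0$. For a common magnetic moment $\mu\in\mathbb{R}$, the control equations of \cite{De15} are
$$
\dot{\vS}_1=\mu\,\vS_1\wedge\vB+\kappa\,\vS_1\wedge\vS_2\, ,\qquad
\dot{\vS}_2=\mu\,\vS_2\wedge\vB+\kappa\,\vS_2\wedge\vS_1\, .
$$
The controls $\vB\in\mathbb{R}^3$ and $\kappa\in\mathbb{R}$ are unconstrained, and the cost is $\frac12\int_0^T(\|\vB\|^2+\kappa^2)\,\diff t$.

The phase space is
$$
M=T^*(S^2\times S^2)=\{(\vS_1,\vS_2,\vP_1,\vP_2) \mid \|\vS_\alpha\|=\lambda_\alpha,\ \vP_\alpha\cdot\vS_\alpha=0,\ \alpha=1,2\}\, ,
$$
with canonical 1-form $\sum_\alpha\vP_\alpha\cdot\diff\vS_\alpha$. Pontryagin's Hamiltonian $\sum_\alpha\vP_\alpha\cdot\dot{\vS}_\alpha-\frac12(\|\vB\|^2+\kappa^2)$ is maximized by the feedback law
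\begin{equation}\label{feedback}
\vB=\mu\,(\vP_1\wedge\vS_1+\vP_2\wedge\vS_2)\, ,\qquad
\kappa=(\vP_1-\vP_2)\cdot(\vS_1\wedge\vS_2)\, .
\end{equation}
From now on $\vB$ and $\kappa$ denote these functions on $M$. The normal extremals are the trajectories of the maximized Hamiltonian
\begin{equation}\label{H}
H=\frac{\mu^2}{2}\,\|\vP_1\wedge\vS_1+\vP_2\wedge\vS_2\|^2
+\frac12\,\big((\vP_1-\vP_2)\cdot(\vS_1\wedge\vS_2)\big)^2\, ,
\end{equation}
which is the Hamiltonian of \cite[Theorem 1]{De15} in vector notation.

\subsection{Rotations and translations of the momenta}

Put
$$
\vS=\vS_1+\vS_2\, ,\qquad \vJ=\vS_1\wedge\vP_1+\vS_2\wedge\vP_2\, .
$$
We use two textbook facts about cotangent bundles (see for instance \cite{Ma99}), both immediate from Hamilton's equations.

\begin{itemize}
\item[(A)] A function linear in the momenta generates the cotangent lift of the flow of the corresponding vector field on the base. In particular, for fixed $\va\in\mathbb{R}^3$, the function $\va\cdot\vJ=\sum_\alpha\vP_\alpha\cdot(\va\wedge\vS_\alpha)$ generates the simultaneous rotation $\dot{\vS}_\alpha=\va\wedge\vS_\alpha$, $\dot{\vP}_\alpha=\va\wedge\vP_\alpha$. Hence rotation invariant functions Poisson commute with the components of $\vJ$.
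\item[(B)] A function $f$ of the spins alone generates the translation of the momenta by $-t\,\diff f$, which leaves the spins fixed. Hence any two such functions Poisson commute.
\end{itemize}

\section{Integrability of the optimal control problem}\label{sec:integrability}

\subsection{Four constants of the motion in involution}\label{sec:proof}

Complete integrability has its usual meaning: on a symplectic manifold of dimension $2n$ there are $n$ constants of the motion in involution whose differentials are independent on an open dense set. Here $n=4$. Fix a unit vector $\ve\in\mathbb{R}^3$ and define
$$
F_1=\|\vS\|^2\, ,\qquad F_2=\vJ\cdot\vS\, ,\qquad F_3=\|\vJ\|^2\, ,\qquad F_4=\vJ\cdot\ve\, .
$$

\begin{theorem}\label{main}
For all $\mu\in\mathbb{R}$ and $\lambda_1,\lambda_2>0$, the Hamiltonian system (\ref{H}) on $T^*(S^2\times S^2)$ is completely integrable. More precisely, $H=\frac12(\mu^2F_3+F_2^2)$, the functions $F_1,\ldots,F_4$ are in involution on $M$, and their differentials are independent on the open dense set $U$ where $\vS_1\wedge\vS_2\neq0$ and $(\ve\wedge\vS)\cdot\vJ\neq0$.
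\end{theorem}

\noindent\textit{Proof.} Since $\vS_\alpha\wedge\vP_\alpha$ is orthogonal to $\vS_\alpha$,
\begin{equation}\label{key}
\vJ\cdot\vS=(\vS_1\wedge\vP_1)\cdot\vS_2+(\vS_2\wedge\vP_2)\cdot\vS_1=-\kappa\, .
\end{equation}
Therefore $H=\frac12(\mu^2F_3+F_2^2)$, and the $F_i$ are constants of the motion as soon as they are in involution.

\textit{Involution.} The functions $F_1,F_2,F_3$ are rotation invariant, so by (A) they commute with every function of $\vJ$, in particular with $F_3$ and $F_4$. Only the pair $F_1,F_2$ is left. But $F_1$ commutes with $\vJ$ by (A) and with $\vS$ by (B), hence with $F_2=\vJ\cdot\vS$.

\textit{Independence.} Suppose that $\sum_i c_i\,\diff F_i=0$ at a point of $U$, and vary only the momenta. Then $\vS$ stays fixed, while $\vJ$ depends linearly on the momenta and ranges over $\vS_1^\perp+\vS_2^\perp$, which is $\mathbb{R}^3$ because the spins are not collinear. Hence
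$$
c_2\,\vS+2c_3\,\vJ+c_4\,\ve=0\, .
$$
These three vectors are independent on $U$, so $c_2=c_3=c_4=0$. Also $F_1=\lambda_1^2+\lambda_2^2+2\lambda_1\lambda_2\cos\theta$, where $\theta\in(0,\pi)$ is the angle between the spins, so $\diff F_1\neq0$ and $c_1=0$.

Finally, $U$ is not empty: take non-collinear spins with $\ve\wedge\vS\neq0$, and momenta for which $\vJ=\ve\wedge\vS$. As the complement of the zero set of a nonzero analytic function on the connected manifold $M$, it is open, dense and of full measure. \hfill$\square$

\medskip

The proof applies to any smooth function of $F_1,\ldots,F_4$ as Hamiltonian. In particular it does not depend on the weights of the two terms in (\ref{H}), or on the normalization of the scalar product of $\mathfrak{su}(2)$. If $H$ is wanted as one of the four integrals, it can replace $F_2$, with independence on the open dense subset of $U$ where $F_2\neq0$.

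Some definitions also require the flows of the integrals to be complete, and this holds too. The flow of $F_1$ is a translation of the momenta, those of $F_2$ and $F_4$ are cotangent lifts of flows on the compact manifold $S^2\times S^2$, and that of $F_3$ is the rotation with constant angular velocity $2\vJ$.

\subsection{Explicit solutions}\label{sec:solutions}

The proof of the theorem is finished. Since \cite{De15} also discusses integrability in the sense of solving the equations, we show that (\ref{key}) gives the general solution as well.

Let $R(\va)$ be the rotation obtained by exponentiating $\vv\mapsto\va\wedge\vv$, and let $\pi_\alpha$ be the orthogonal projection onto $\vS_\alpha^\perp$. A superscript $0$ denotes a value at $t=0$.

\begin{proposition}\label{flow}
Along every trajectory of (\ref{H}), $\vJ$, $\vB=-\mu\vJ$ and $\kappa$ are constant. With $G(t)=R(\mu^2t\,\vJ)\,R(-\kappa t\,\vS^0)$, the trajectory is given, for all $t\in\mathbb{R}$ and $\alpha=1,2$, by
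\begin{eqnarray}
\vS_\alpha(t)&=&G(t)\,\vS_\alpha^0\, ,\label{solS}\\
\vP_\alpha(t)&=&G(t)\Big(\vP_\alpha^0+\kappa\,\pi_\alpha^0\int_0^tR(\kappa u\,\vS^0)\,\vJ\,\diff u\Big)\, .\label{solP}
\end{eqnarray}
\end{proposition}

\noindent\textit{Proof.} The vector $\vJ$ is constant because $H$ is rotation invariant, and $\kappa=-F_2$ is constant by Theorem~\ref{main}. By (\ref{key}),
$$
\diff H=\vw\cdot\diff\vJ-\kappa\,\vJ\cdot\diff\vS\, ,\qquad \vw=\mu^2\vJ-\kappa\,\vS\, .
$$
By (B), the function $\va\cdot\vS$ generates $\dot{\vS}_\alpha=0$, $\dot{\vP}_\alpha=-\pi_\alpha\va$. Together with (A), this gives Hamilton's equations in the form
$$
\dot{\vS}_\alpha=\vw\wedge\vS_\alpha\, ,\qquad
\dot{\vP}_\alpha=\vw\wedge\vP_\alpha+\kappa\,\pi_\alpha\vJ\, .
$$
Adding the two spin equations yields $\dot{\vS}=\mu^2\vJ\wedge\vS$, so $\vS(t)=R(\mu^2t\,\vJ)\,\vS^0$. It follows that $\dot G\vv=\vw\wedge G\vv$ for every fixed $\vv$. Thus $G^{-1}\vS_\alpha$ is constant, which is (\ref{solS}). Consequently $G^{-1}\pi_\alpha=\pi_\alpha^0G^{-1}$, and
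$$
\frac{\diff}{\diff t}\big(G^{-1}\vP_\alpha\big)=\kappa\,\pi_\alpha^0\,G^{-1}\vJ=\kappa\,\pi_\alpha^0\,R(\kappa t\,\vS^0)\,\vJ\, .
$$
Integration gives (\ref{solP}). The formulas stay bounded on bounded time intervals, so the trajectory exists for all $t$. \hfill$\square$

\medskip

The integral in (\ref{solP}) is elementary. If $\kappa=0$ it drops out, and all four vectors rotate uniformly about the magnetic field. If $\kappa\neq0$, the spins are not collinear, by (\ref{feedback}). Write $\vS^0=s\,\vn$ with $s=\|\vS^0\|>0$, and $\vJ_\perp=\vJ-(\vJ\cdot\vn)\,\vn$. Since $\vJ\cdot\vn=-\kappa/s$,
$$
\kappa\int_0^tR(\kappa u\,\vS^0)\,\vJ\,\diff u
=\frac1s\Big(-\kappa^2t\,\vn+\sin(\kappa st)\,\vJ_\perp+(1-\cos(\kappa st))\,\vn\wedge\vJ\Big)\, .
$$
In this case $\pi_\alpha^0\vn\neq0$, so the momenta grow linearly in time. The invariant manifolds containing such trajectories are therefore not compact, although the spins themselves move by a product of two uniform rotations.

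\section{Conclusions}

For two spins with equal magnetic moments and scalar coupling, the Hamiltonian of the normal extremals is $\frac12\big(\mu^2\|\vJ\|^2+(\vJ\cdot\vS)^2\big)$. In a frame attached to the two spins this has the form of the energy of a free symmetric top with its axis along the total spin, the angle between the spins entering as a conserved parameter. This accounts both for the integrability found in \cite{De15} and for the two rotations in (\ref{solS}).

Equality of the magnetic moments is what makes the optimal field proportional to $\vJ$. As in the theorem of \cite{De15}, nothing is asserted about unequal moments or about more general couplings.

\section*{References}

\begin{thebibliography}{99}

\bibitem{De15} M. Delgado-T\'ellez, A. Ibort, T. Rodr\'iguez de la Pe\~na, R. Salmoni. Optimal control of two coupled spinning particles in the Euler-Lagrange picture. \textit{J. Phys. A: Math. Theor.} \textbf{49} (2016); arXiv:1510.08133.

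\bibitem{Kh02} N. Khaneja, S. J. Glaser, R. Brockett. Sub-Riemannian geometry and time optimal control of three spin systems: quantum gates and coherence transfer. \textit{Phys. Rev. A} \textbf{65} (2002) 032301.

\bibitem{Ba83} A. P. Balachandran, G. Marmo, B.-S. Skagerstam, A. Stern. \textit{Gauge Symmetries and Fibre Bundles}. Lecture Notes in Physics \textbf{188}, Springer (1983).

\bibitem{Po62} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko. \textit{The Mathematical Theory of Optimal Processes}. Interscience (1962).

\bibitem{Th81} A. Thimm. Integrable geodesic flows on homogeneous spaces. \textit{Ergodic Theory Dynam. Systems} \textbf{1} (1981) 495--517.

\bibitem{Gu83} V. Guillemin, S. Sternberg. On collective complete integrability according to the method of Thimm. \textit{Ergodic Theory Dynam. Systems} \textbf{3} (1983) 219--230.

\bibitem{Gr99} J. Grabowski, G. Marmo, P. W. Michor. Construction of completely integrable systems by Poisson mappings. \textit{Mod. Phys. Lett. A} \textbf{14} (1999) 2109--2118; arXiv:math/9909064.

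\bibitem{Od21} A. Odzijewicz, E. Wawreniuk. Integrable Hamiltonian systems on the symplectic realizations of $\mathbf{e}(3)^*$. arXiv:2106.08096 (2021).

\bibitem{Ma99} J. E. Marsden, T. S. Ratiu. \textit{Introduction to Mechanics and Symmetry}, 2nd ed. Springer (1999).

\end{thebibliography}

\end{document}
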